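# Rational Recency, Generic Priors, and Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian who thinks that her opponents occasionally switch to new behavior gives extra weight to recent observations. We study finite games with observed actions and any number of such players, each using a smooth response to her own forecast. The prior over new behavior has a density, which may vary with a payoff-irrelevant season. We show that a single topologically generic set of prior profiles leads to equilibrium in every game with the given action sets. With probability one, along a set of dates of density one, forecasts become correct and mixed actions approach the set of Nash equilibria of the perturbed game. Without seasons, the same holds for logit responses in Lebesgue-almost every game. In both results one player may hold any prior whose density is bounded away from zero. No grain of truth, shared forecast, or stability of equilibrium is assumed.

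JEL Classification Numbers: C72, C73, D83

Keywords: Learning, Recency, Change Points, Bayesian Updating, Nash Equilibrium

## 1. Introduction

Discounting old evidence is correct Bayesian behavior for someone who believes that the world sometimes changes. Fudenberg and Levine (2014) showed that recency can also help players reach equilibrium. Their limited-memory procedures satisfy a weighted form of universal consistency, and converge to a strict Nash equilibrium when the game has a sufficiently strict one. They stress that a theory of equilibration should use procedures that serve the individuals who follow them, and they leave open the case of games whose equilibria are all mixed.

Here we take Bayesian optimality as the standard for the individual, and derive recency from a change-point prior (Barry and Hartigan (1992), Yu and Cohen (2008)). Each player believes that her opponents' play is i.i.d. for a random length of time, after which a new distribution is drawn. She knows nothing about their payoffs and does not think that they react to her. With no change points and a Dirichlet prior this is smooth fictitious play, which can cycle forever (Benaïm and Hirsch (1999), Benaïm, Hofbauer and Hopkins (2009)). Other full-support priors without change points give asymptotically the same forecasts (Diaconis and Freedman (1990)).

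With change points the conclusion is different. Suppose that the distribution of new behavior may depend on a payoff-irrelevant season. Theorem 1 shows that a generic profile of priors, in the sense of Baire category, leads smoothly responding players to equilibrium in *every* finite game with the given action sets. The number of players is arbitrary, and the equilibria may all be mixed and unstable. Convergence is almost sure along a set of dates of density one. Theorem 2 drops the season and obtains the same conclusion for logit responses in almost every game. With two players, only one of them needs a generic prior; the other's may be uniform.

Earlier general results on rational learning either restrict how beliefs relate to the truth or construct special beliefs. Kalai and Lehrer (1993) assume that true play is absolutely continuous with respect to beliefs. Nachbar (1997) and Foster and Young (2001) show how hard it is to reconcile prediction with optimization, and Norman (2022) identifies games where this can be done. Noguchi (2015) constructs, for each $\epsilon$, a profile of priors leading to $\epsilon$-equilibrium. Kakade and Foster (2008) and Foster and Hart (2018) have all players respond to one specially designed calibrated forecast. Our results show that learning equilibrium is a generic property within a standard class of nonstrategic statistical models, with each player forming her own forecast.

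## 2. The Model

There are $n\ge2$ players, with finite action sets $A^i$ of at least two elements. They move simultaneously at dates $t=0,1,\dots$, and player $i$ then observes her opponents' actions $y^i_t\in Y^i=\prod_{j\ne i}A^j$. For a profile $\psi$ of mixed actions, $\psi^{-i}\in\Delta(Y^i)$ is the product of the opponents' mixed actions. We write $|\cdot|$ for the maximum norm.

At date $t$ player $i$ holds a forecast $\phi^i_t\in\Delta(Y^i)$ and uses the mixed action $\alpha^i_t=b^i(\phi^i_t)$, randomizing independently of the others. The map $b^i$ is a *smooth response*: it is Lipschitz, and its values are completely mixed. The leading example is the logit response to payoffs $u^i$,
$$b^i(\phi)[a^i]\propto\exp(u^i(a^i,\phi)/\zeta),\qquad \zeta>0,$$
which is exactly optimal for a player with private i.i.d. extreme-value payoff shocks.

A *Nash distribution* is a profile with $\psi^i=b^i(\psi^{-i})$ for all $i$. When responses come from payoff shocks, this is a Nash equilibrium of the perturbed game (Fudenberg and Kreps (1993)). In the logit case it is a $\zeta\max_i\log|A^i|$-equilibrium of the unperturbed game. Let $\mathrm{NE}$ be the set of Nash distributions. We say that the players *learn equilibrium* if, with probability one,
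$$\lim_{t\to\infty}\frac1t\sum_{s<t}\Big(\operatorname{dist}(\alpha_s,\mathrm{NE})+\max_i|\phi^i_s-\alpha^{-i}_s|\Big)=0.\tag{2.1}$$
Equivalently, the summand tends to zero along a set of dates of density one.

Given the responses, fix $\beta>0$ such that every action profile has probability at least $2\beta$, whatever the forecasts. The letters $c,C$ denote positive constants that depend only on the responses and action sets, and may change from line to line. When discussing one player we drop her index and put $d=|Y|$. For a word $w=(y_0,\dots,y_{m-1})$ and $\theta\in\Delta(Y)$, put $\theta(w)=\prod_t\theta(y_t)$. Relative entropy is denoted $\mathrm{KL}$, and we use Pinsker's inequality in the weak form $\mathrm{KL}(p\|q)\ge|p-q|^2$.

## 3. Recency as Inference

### 3.1. Change-Point Priors

A *regime* is a pair $(\theta,h)\in S=\Delta(Y)\times[0,1]$. The player believes that while this regime is in force, outcomes are drawn independently from $\theta$, and that after each period the regime ends with probability $h$. She observes neither regimes nor their ends.

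The *season* at date $t$ is $\omega_t=\omega_0+t\eta$ in the circle $\mathbb T=\mathbb R/\mathbb Z$, where $\eta$ is a fixed irrational number. A regime that begins at date $t$, including the one at date $0$, is drawn independently from a distribution $G_{\omega_t}$ on $S$. The family $G=(G_\omega)$ is the player's *prior*. It is *season-free* if it does not depend on $\omega$.

The player believes that her actions do not affect future outcomes. Responding to the current forecast is therefore optimal whatever her discount factor.

### 3.2. Updating

Let $\pi_t$ be her belief about the regime at date $t$, before she sees $y_t$. Then $\pi_0=G_{\omega_0}$ and $\phi_t=\int\theta\,d\pi_t$, and Bayes' rule gives
$$d\pi_{t+1}=\frac{(1-h)\theta(y_t)}{\phi_t(y_t)}\,d\pi_t+f_t\,dG_{\omega_{t+1}},\qquad f_t=\frac{\int h\,\theta(y_t)\,d\pi_t}{\phi_t(y_t)}.\tag{3.1}$$
Each period she replaces a fraction $f_t$ of what she has learned by the prior. With a known hazard $h$ this is a version of the fixed-share rule of Herbster and Warmuth (1998). Here the rate of forgetting is itself inferred from the data. Smyrnakis and Leslie (2011) study a non-Bayesian form of fictitious play with that feature.

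### 3.3. Generic Priors

Let $\lambda$ be the uniform distribution on $S$. We assume that each $G_\omega$ has a density with respect to $\lambda$, and that this density is continuous in $\omega$ in the $L^1$ norm. With the distance $\sup_\omega\|G_\omega-G'_\omega\|_1$, the priors of player $i$ form a complete metric space $\mathcal P^i$. The season-free priors form a closed subspace $\mathcal P^i_0$.

A set is *residual* if it contains a countable intersection of open dense sets. This is the notion of genericity applied to priors by Freedman (1965).

A prior is *diffuse* if its density is bounded away from zero uniformly in $\omega$. Diffuse priors are dense, since any prior can be mixed with $\lambda$. A prior has *full support* if every $G_\omega$ does. This property is residual in both spaces, because for each set $B$ in a countable base of $S$ the condition $\min_\omega G_\omega(B)>0$ is open and dense. In Sections 4 and 5 all priors have full support.

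## 4. Consistency of Change-Point Forecasts

Let $P_{\pi,\omega}(w)$ be the probability the player assigns to the word $w$, starting from belief $\pi$ in season $\omega$. It is the product of her successive forecasts. Let $Z_\omega(w)$ be the probability, starting from belief $G_\omega$, that $w$ occurs and that a regime ends just after its last letter. For the empty word put $Z=1$. If $w$ has length $m$, requiring an additional change after $w$ gives
$$Z_\omega(ww')\ge Z_\omega(w)\,Z_{\omega+m\eta}(w').\tag{4.1}$$
In particular $m^{-1}\log Z_\omega(w)$ is uniformly bounded.

For $\epsilon\le1/2$ define the cell
$$J_\epsilon(\theta)=\{(\theta',h)\in S:|\theta'-\theta|\le\epsilon,\ \epsilon\le h\le2\epsilon\}.$$
The $\epsilon$-ball around $\theta$ contains $(1-\epsilon)\theta+\epsilon\Delta(Y)$, so it has relative volume at least $\epsilon^{d-1}$, and $\lambda(J_\epsilon(\theta))\ge\epsilon^d$. If all coordinates of $\theta$ are at least $\beta$ and $\epsilon\le\beta/2$, explaining a word of length $m$ by one regime in this cell gives
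$$P_{\pi,\omega}(w)\ge\pi(J_\epsilon(\theta))e^{-C\epsilon m}\theta(w),\qquad Z_\omega(w)\ge\epsilon\,G_\omega(J_\epsilon(\theta))e^{-C\epsilon m}\theta(w).\tag{4.2}$$

The first lemma says that no belief predicts a long word much better than a fresh start does.

**Lemma 1.** *There are numbers $r_m=o(m)$ such that $P_{\pi,\omega}(w)\le e^{r_m}Z_\omega(w)$ for every probability measure $\pi$ on $S$, every $\omega$, and every word $w$ of length $m$.*

*Proof.* Let $L(w)=\max_\theta\theta(w)$. For fixed $\epsilon$, full support and compactness imply that the $G_\omega$-mass of $[(1-\epsilon)\theta+\epsilon\Delta(Y)]\times[\epsilon/2,\epsilon]$ is at least some $g_\epsilon>0$, uniformly in $\theta$ and $\omega$. Hence
$$Z_\omega(w)\ge g_\epsilon(\epsilon/2)(1-\epsilon)^{2m}L(w).$$
Since $\epsilon$ is arbitrary, $L(w)\le e^{s_m}Z_\omega(w)$ for a nonnegative nondecreasing sequence $s_m=o(m)$.

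Now split $P_{\pi,\omega}(w)$ according to the first and last changes of regime inside $w$. The term with no change is at most $L(w)$. Every other term is at most $L(w_1)Z(w_2)L(w_3)$ for a factorization $w=w_1w_2w_3$, with $Z$ evaluated in the appropriate season. By (4.1) each term is at most $e^{2s_m}Z_\omega(w)$, and there are at most $m^2$ terms. □

The state $\xi_t=(\omega_t,\pi^1_t,\dots,\pi^n_t)$ is a Markov chain. We allow beliefs to be arbitrary probability measures, with the weak topology, so the state space is compact. If an outcome with forecast probability zero occurs, we reset the belief to the prior. This never happens on the actual path.

For a stationary version of the process of states and actions, let $\gamma^i$ be the distribution of $y^i_0$, and put
$$\ell^i=E\log\phi^i_0(y^i_0),\qquad z^i=\lim_m\frac1m E\log Z^i_{\omega_0}(y^i_0,\dots,y^i_{m-1}).$$
The limit exists by (4.1). A *limit process* is a stationary ergodic version in which $\ell^i=z^i$ for all $i$. Its season is uniformly distributed, because $\eta$ is irrational.

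**Lemma 2.** *With probability one, every weak limit point of the empirical distributions of $\xi_0,\xi_1,\dots$ is a mixture of state distributions of limit processes.*

The proof is in the Appendix. The summand in (2.1) is a continuous function of the state. So to show that the players learn equilibrium, it suffices to show that the summand vanishes in every limit process.

Lemma 1, applied to the point mass at $(\gamma,0)$, shows that in a limit process
$$\ell\ge\sum_y\gamma(y)\log\gamma(y).\tag{4.3}$$
Thus each player predicts at least as well as any constant forecast.

**Lemma 3.** *In a limit process each player is either* settled, *meaning that $f_t=0$ and $\phi_t=\gamma$ almost surely, or* unsettled, *meaning that $f_t>0$ almost surely. For an unsettled player, $\Pr(\pi_0\ge\rho G_{\omega_0})\to1$ as $\rho\to0$.*

*Proof.* Since $\pi_{t+1}\ge f_tG_{\omega_{t+1}}$, the event $f_t>0$ implies $f_{t+1}>0$. By ergodicity it has probability zero or one. If the probability is one, the last assertion follows from the same inequality and stationarity.

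Suppose it is zero. Let $w=(y_0,\dots,y_{m-1})$ have empirical distribution $\bar y$. Then $d\pi_m=\theta(w)\,d\pi_0/\prod_{t<m}\phi_t(y_t)$, and
$$\frac1m\log\theta(w)\le\sum_y\bar y(y)\log\bar y(y)-|\bar y-\theta|^2.$$
By the ergodic theorem and (4.3), $\pi_m(|\theta-\gamma|\ge r)\to0$ almost surely for every $r>0$. By stationarity $\pi_0$ is concentrated on $\theta=\gamma$. □

If (4.3) holds with equality, then stretches of data that a new regime would explain much better must be rare.

**Lemma 4.** *Suppose that a player satisfies (4.3) with equality in a limit process. Let $\epsilon\le\beta/2$, $\Gamma\in\mathbb R$ and $w=(y_0,\dots,y_{m-1})$. Let $\mathcal E$ be an event on which*
$$Z_{\omega_0}(w)\ge e^\Gamma\gamma(w)\quad\text{and}\quad G_{\omega_m}(J_\epsilon(\gamma))\ge\epsilon^{d+1}.$$
*Then $\Pr(\mathcal E)\,[\Gamma-(d+2)\log(1/\epsilon)]\le C\epsilon m$.*

*Proof.* Divide the word $W$ of the first $qm$ outcomes into $q$ blocks of length $m$. Mark a block if the corresponding shift of $\mathcal E$ occurs. Cut $W$ into marked blocks and maximal runs of unmarked blocks.

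By (4.2), a run $w'$ of length $m'$ that follows a marked block has $Z(w')\ge\epsilon^{d+2}e^{-C\epsilon m'}\gamma(w')$. An initial run satisfies the same bound with another positive constant in place of $\epsilon^{d+2}$. So (4.1) gives
$$\log Z_{\omega_0}(W)\ge\log\gamma(W)+\#\{\text{marked blocks}\}\,[\Gamma-(d+2)\log(1/\epsilon)]-C\epsilon qm-O(1),$$
where the last term is bounded in $q$. Take expectations, divide by $q$, and let $q\to\infty$. The result follows from $z=\ell=\sum_y\gamma(y)\log\gamma(y)$. □

## 5. Isolated Profiles

We now give a condition on priors that rules out perpetual disequilibrium. Informally, at many levels of precision, a player thinks that only distributions on certain well separated islands can last a very long time. If an equilibrium lies on an island, beliefs that reach the island stay for a long time, even when the equilibrium is unstable.

The idea of a short search followed by a long stay is due to Foster and Young (2003), whose players discard rejected hypotheses. A Bayesian keeps all her hypotheses, so we must also show that old ones do not interfere.

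Given a small number $\rho$, put
$$T=\lceil\rho^{-5}\rceil,\quad N=\lceil\exp(\rho^{-6})\rceil,\quad\delta=e^{-N^2},\quad M=\lceil\delta^{-6}\rceil,\quad\sigma=e^{-M^2}.$$
For a closed set $E\subset\Delta(Y)$ of positive volume, let $K=E\times[0,\delta]$, and let $\lambda_K$ be the uniform distribution on $K$.

- A distribution on $S$ *fits* $(\rho,E)$ if it is at $L^1$ distance less than $\sigma$ from a distribution $G^\circ$ with $G^\circ\ge\sqrt\rho\,\lambda_K$ and $G^\circ(\{h\le\sqrt\rho\}\setminus K)=0$.
- The set $E$ *separates $\theta^*$ at scale $(k,\rho)$* if it contains every $\theta$ with $|\theta-\theta^*|\le\rho^2$ and no $\theta$ with $\rho<|\theta-\theta^*|\le k\rho$.

**Definition.** The priors of a set $V$ of players *isolate* the profile $\psi$ if for every integer $k\ge2$ there is $p>0$ with the following property. For arbitrarily small $\rho$ there are sets $E^i$, $i\in V$, and a set of seasons $\Omega$ of measure at least $p$, such that for all $i\in V$:

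1. $E^i$ separates $\psi^{-i}$ at scale $(k,\rho)$;
2. $G^i_{\omega+t\eta}$ fits $(\rho,E^i)$ for all $\omega\in\Omega$ and $0\le t\le2M$.

For the rest of this section we fix a limit process, and let $U$ be its set of unsettled players. A *target* is a profile $\psi$ with $\psi^i=b^i(\gamma^i)$ for $i\notin U$ and $\psi^i=b^i(\psi^{-i})$ for $i\in U$. Targets exist by Brouwer's theorem. We assume:

**(A)** The set $V$ omits at most one player, the prior of an omitted player is diffuse, and the priors of $V$ isolate a target $\psi$.

For given $k$, we let $\rho\to0$ through the values supplied by the definition. For each player write $\theta^*=\psi^{-i}$; all its coordinates are at least $2\beta$. For a player in $V$, define the *island* and the *moat* by
$$I=\{(\theta,h)\in K:|\theta-\theta^*|\le\rho\},\qquad D=\{|\theta-\theta^*|\le k\rho,\ h\le\sqrt\rho\}\setminus I.$$
Separation makes $D$ disjoint from $K$. If $G_\omega$ fits $(\rho,E)$ and $\rho$ is small, the volume bounds of Section 4 give
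$$\begin{gathered}G_\omega(D)\le\sigma,\qquad G_\omega(K)\ge\sqrt\rho/2,\qquad G_\omega(I)\ge\rho^{2d},\\ G_\omega(J_{1/M}(\theta))\ge M^{-d-1}\quad\text{whenever }|\theta-\theta^*|\le\delta.\end{gathered}\tag{5.1}$$

The moat has little prior mass. We first show that it usually has little posterior mass.

**Lemma 5.** *For each $k$ and each player in $U\cap V$, $\Pr(\omega_0\in\Omega\text{ and }\pi_M(D)>\delta)\to0$ as $\rho\to0$.*

*Proof.* By Lemma 3 we may restrict attention to the event that $\omega_0\in\Omega$ and $\pi_0\ge\rho G_{\omega_0}$. Let $w=(y_0,\dots,y_{M-1})$ have empirical distribution $\bar y$, and write $P(w)=P_{\pi_0,\omega_0}(w)$. By (4.2) and (5.1),
$$P(w)\ge c\rho M^{-d-1}\theta^*(w).\tag{5.2}$$
A regime in $D$ at date $M$ was either drawn at one of the dates $1,\dots,M$ or was already in force at date $0$. Therefore
$$\pi_M(D)\le\frac{M\sigma}{P(w)}+\frac{\sup_D(1-h)^M\theta(w)}{P(w)}.\tag{5.3}$$
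Since $\theta^*(w)\ge\beta^M$, the first term is at most $\delta/2$ for small $\rho$. For the second term, note that $\ell\ge\sum\gamma\log\gamma\ge\sum\gamma\log\theta^*$. There are two cases.

*Case 1: $\ell>\sum\gamma\log\theta^*$.* Choose $r,\kappa>0$ such that $\sum x\log\theta\le\ell-2\kappa$ whenever $|x-\gamma|\le r$ and $|\theta-\theta^*|\le r$. By the ergodic theorem, with probability tending to one, $|\bar y-\gamma|\le r$ and $P(w)\ge e^{(\ell-\kappa)M}$. For small $\rho$ we have $k\rho\le r$, so on this event the second term of (5.3) is at most $e^{-\kappa M}\le\delta/2$.

*Case 2: $\gamma=\theta^*$ and (4.3) is an equality.* Let $\mathcal E$ be the event that $\omega_0\in\Omega$ and $|\bar y-\theta^*|>\delta^2$. On $\mathcal E$ put $\theta'=(1-\delta)\theta^*+\delta\bar y$. By concavity of the logarithm,
$$\log\frac{\theta'(w)}{\theta^*(w)}\ge M\delta\,\mathrm{KL}(\bar y\|\theta^*)\ge M\delta^5\ge\frac1\delta.$$
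Thus (4.2) and (5.1) give $Z_{\omega_0}(w)\ge cM^{-d-2}e^{1/\delta}\gamma(w)$ on $\mathcal E$. Lemma 4, with $m=M$ and $\epsilon=1/M$, yields $\Pr(\mathcal E)\le C\delta$ for small $\rho$.

It remains to consider $|\bar y-\theta^*|\le\delta^2$. Every point of $D$ has $h>\delta$ or $|\theta-\theta^*|>\rho^2$, so it has $h+|\theta-\theta^*|^2\ge\delta$. For small $\rho$ it also has $|\log(\theta(y)/\theta^*(y))|\le1$ for all $y$. Hence, on $D$,
$$\frac1M\log\frac{(1-h)^M\theta(w)}{\theta^*(w)}\le-h-\mathrm{KL}(\theta^*\|\theta)+d\delta^2\le-\frac\delta2.$$
By (5.2) the second term of (5.3) is at most $e^{-\delta M/2}M^{d+1}/(c\rho)$, which is below $\delta/2$ for small $\rho$. □

Call the state at date $t$ *ready* if:

- $\pi^i_t\ge\rho G^i_{\omega_t}$ for all $i\in U$;
- $\pi^i_t(D^i)\le\delta$ for all $i\in U\cap V$;
- $G^i_{\omega_s}$ fits $(\rho,E^i)$ for all $i\in V$ and $t\le s\le t+N$.

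**Lemma 6.** *There is $k$ such that the following holds for all small enough $\rho$. Given almost any ready state at date $0$, there is probability at least $\beta^T/2$ that*
$$\int h\,d\pi^i_t\le\rho^2\quad\text{for all }i\in U\cap V\text{ and }T\le t\le N.$$

The proof is in the Appendix. A suitable initial stretch of $T$ periods moves beliefs onto the islands. Play then stays within order $\rho$ of the target on average. Regimes beyond the moat are at distance more than $k\rho$, so they fit the data worse and continue to lose weight.

**Proposition 1.** *Under (A), the forecasts in the limit process are constant and correct, and the players use a Nash distribution.*

*Proof.* Suppose there is a player $i\in U\cap V$, and take $k$ from Lemma 6. By Lemmas 3 and 5, and because $N\le M$, the state at date $M$ is ready with probability at least $p/2$ for small $\rho$. By stationarity the same is true at every date.

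Let $\mathcal L_t$ be the event that the state at date $t$ is ready and that $\int h\,d\pi^i_s\le\rho^2$ for $t+T\le s\le t+N$. Lemma 6 gives $\Pr(\mathcal L_t)\ge p\beta^T/4$.

For small $\rho$, every ready state has $\int h\,d\pi^i\ge\rho\min_\omega\int h\,dG^i_\omega>\rho^2$. So $\mathcal L_t$ excludes $\mathcal L_s$ for $t+T\le s\le t+N$, and at most $T$ of the events $\mathcal L_0,\dots,\mathcal L_{N-1}$ can occur. Taking expectations gives $Np\beta^T/4\le T$, which is false for small $\rho$.

Thus every player in $V$ is settled and uses a constant mixed action. A player outside $V$ then faces the conditional distribution $\gamma$ at every date, so
$$\ell=\sum_y\gamma(y)\log\gamma(y)-E\,\mathrm{KL}(\gamma\|\phi_0).$$
By (4.3) she too has $\phi_0=\gamma$. The profile $\alpha$ is therefore constant, $\phi^i=\gamma^i=\alpha^{-i}$, and $\alpha^i=b^i(\alpha^{-i})$ for all $i$. □

## 6. Convergence to Nash Equilibrium

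Let $V$ consist of all the players, or of all but one. In the second case the remaining player may have any diffuse prior. The residual sets below depend neither on that prior nor on the responses.

**Theorem 1.** *There is a residual subset of $\prod_{i\in V}\mathcal P^i$ such that, if the priors of $V$ lie in this set, the players learn equilibrium for every profile of smooth responses. In particular they do so with logit responses, for all payoffs and every $\zeta>0$.*

*Proof.* By Lemma 2 and Proposition 1, it suffices to show that generic priors isolate every profile.

Fix $k\ge2$ and $\rho<1/4$. For $v\in(\rho/2)\mathbb Z^Y$, take the closed cubes of side $\rho$ centered at the points of $v+(k+2)\rho\mathbb Z^Y$, and intersect their union with $\Delta(Y)$. Call the result an *array* if it has positive volume. There are at most $(2k+4)^d$ arrays. Every $\theta^*\in\Delta(Y)$ is within $\rho/4$ of some $v$, and the corresponding array separates it at scale $(k,\rho)$.

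A *pattern* is a choice of one array for each player in $V$. The number $R$ of patterns is at most some $R_k$ that does not depend on $\rho$. For every profile $\psi$, some pattern separates $\psi^{-i}$ for all $i\in V$.

Given a prior $G$ and a continuous family $\nu_\omega$ of distributions with densities, define
$$G'_\omega=(1-\sqrt\rho)\,G_\omega|_{\{h>\sqrt\rho\}}+\big[1-(1-\sqrt\rho)\,G_\omega(h>\sqrt\rho)\big]\nu_\omega.\tag{6.1}$$
The distance from $G$ to $G'$ is at most $2\sqrt\rho+2\sup_\omega G_\omega(h\le\sqrt\rho)$. By Dini's theorem this tends to zero with $\rho$, uniformly in $\nu$. If $\nu_\omega=\lambda_K$, every distribution at distance less than $\sigma$ from $G'_\omega$ fits $(\rho,E)$.

We let $\nu_\omega$ move slowly through the patterns. Choose nonnegative continuous functions $\chi_1,\dots,\chi_R$ on $\mathbb T$ that sum to one, with $\chi_j=1$ on an arc of length $1/(2R)$. Choose an integer $q\ge1$ such that $q\eta$ is within $1/(16RM)$ of an integer. For $i\in V$ put
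$$\nu^i_\omega=\sum_j\chi_j(q\omega)\,\lambda_{K^i_j},$$
where $K^i_j$ is formed from her array in pattern $j$.

Let $\Omega_j$ be the set of $\omega$ such that $q\omega$ lies in the middle half of the $j$th arc. It has measure $1/(4R)$. For $\omega\in\Omega_j$, the point $q(\omega+t\eta)$ stays in that arc for $0\le t\le2M$. Consequently every prior profile in the open $\sigma$-ball around $G'$ meets the two requirements in the definition of isolation, for this $k$ and $\rho$, for every $\psi$, with $p=1/(4R_k)$.

For integers $k\ge2$ and $r\ge4$, take the union of these balls over all $G$ and all $\rho<1/r$. It is open and dense. Intersecting these sets over $k$ and $r$, and with the set of full-support profiles, gives the required residual set. □

Without seasons the islands cannot move, and the construction isolates only almost every profile. With three or more players this creates a new difficulty. Targets depend on the actions of the settled players, which depend on the priors, so a target might always fall in the exceptional set. We exclude this by showing that targets must be equilibria of the whole game.

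**Theorem 2.** *Suppose all priors are season-free. There is a residual subset of $\prod_{i\in V}\mathcal P^i_0$ such that, if the priors of $V$ lie in this set, then for every $\zeta>0$ and Lebesgue-almost every payoff vector $u$, players with logit responses learn equilibrium. The exceptional set of payoffs may depend on $\zeta$ and the priors.*

*Proof. Step 1: generic priors isolate almost every profile.* Fix $k\ge2$ and $r\ge4$. Say that the priors *cover* $\psi$ if, for some $\rho<1/r$, they fit a pattern that separates $\psi^{-i}$ at scale $(k,\rho)$ for all $i\in V$.

Take a nonempty open set of prior profiles and a point $G$ in it. Choose $\rho<1/r$ so small that (6.1) remains in this set for every $\nu$. Some pattern separates at least a fraction $1/R_k$ of the profiles, in Lebesgue measure. Use this pattern in (6.1), and intersect the open set with the $\sigma$-ball around $G'$. Every prior profile in the smaller open set covers those profiles.

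Repeat this step, each time covering at least a fraction $1/R_k$ of the profiles that remain. After finitely many steps more than a fraction $1-1/r$ is covered. So the priors that cover this much contain an open dense set.

Intersect these sets over $k$ and $r$. For priors in the intersection and fixed $k$, the covered sets decrease in $r$ and have measure above $1-1/r$, so all have full measure. Almost every profile is therefore isolated, with $\Omega=\mathbb T$.

*Step 2: generic priors are rich.* Call $G$ *rich* if $\inf_\theta G(J_\epsilon(\theta))>\epsilon^{d+1}$ for arbitrarily small $\epsilon$. Every diffuse prior is rich. The priors satisfying this inequality for some $\epsilon<1/r$ thus form an open dense set, and richness is residual. We may assume that all priors are rich and have full support.

*Step 3: every target is a Nash distribution.* Let $\psi$ be a target of a limit process and let $j$ be a settled player. It suffices to prove $\gamma^j=\psi^{-j}$. Suppose instead that $2\kappa=\mathrm{KL}(\psi^{-j}\|\gamma^j)>0$.

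Choose $\rho_0>0$ such that, with probability at least $1/2$, $\pi^i_0\ge\rho_0G^i$ for all $i\in U$. Fix such a state. Let $\mathbf P_m$ be the law of the next $m$ action profiles, let $\mathbf Q_m$ be the law of $m$ independent draws from $\psi$, and let $w^i$ be the word observed by player $i$. Every finite history has positive probability, so for almost every state the settled players follow $\psi$ after all histories.

For $i\in U$ we have
$$\mathrm{KL}(\psi^i\|b^i(\phi))\le C|\phi-\psi^{-i}|^2\le C\,\mathrm{KL}(\psi^{-i}\|\phi).$$
Lemma 1, with one sequence $r_m$ for all players, gives $P_{\pi^i_0}(w^i)\ge\rho_0Z^i(w^i)\ge\rho_0e^{-r_m}\psi^{-i}(w^i)$. By the chain rule for relative entropy,
$$\mathrm{KL}(\mathbf Q_m\|\mathbf P_m)\le C\sum_{i\in U}E_{\mathbf Q_m}\log\frac{\psi^{-i}(w^i)}{P_{\pi^i_0}(w^i)}\le C\big(\log(1/\rho_0)+r_m\big)=o(m).$$

Let $\mathcal E_m$ be the event that $\psi^{-j}(w^j)\ge e^{\kappa m}\gamma^j(w^j)$. By the law of large numbers $\mathbf Q_m(\mathcal E_m)\to1$. The data-processing bound
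$$\mathbf Q_m(\mathcal E_m)\log\frac1{\mathbf P_m(\mathcal E_m)}\le\mathrm{KL}(\mathbf Q_m\|\mathbf P_m)+\log2$$
then shows that $\Pr(\mathcal E_m)\ge e^{-o(m)}$ in the limit process.

On $\mathcal E_m$, Lemma 1 gives $Z^j(w^j)\ge e^{\kappa m-r_m}\gamma^j(w^j)$. Player $j$ is settled, so she satisfies (4.3) with equality. Take $\epsilon$ from the definition of richness for her prior, and put $m=\lceil2(d+2)\kappa^{-1}\log(1/\epsilon)\rceil$. Lemma 4 gives
$$\Pr(\mathcal E_m)(\kappa m/2-r_m)\le C\epsilon m.$$
As $\epsilon\to0$ the right side is exponentially small in $m$, while the left side is at least $e^{-o(m)}$. This is a contradiction.

*Step 4: in almost every game all Nash distributions are isolated by the priors.* By Step 1, the completely mixed profiles that are not isolated lie in a Borel null set $\mathcal N$ of such profiles. Fix payoffs $v$, and consider the games $u^i(a)=v^i(a)+e^i(a^i)$. A profile $\psi$ is a logit Nash distribution of $u$ exactly when, for some $s\in\mathbb R^n$,
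$$e^i(a^i)=\zeta\log\psi^i(a^i)-v^i(a^i,\psi^{-i})+s^i\quad\text{for all }i,a^i.$$
The map $(\psi,s)\mapsto e$ is smooth, and its domain and range both have dimension $\sum_i|A^i|$. It therefore takes $\mathcal N\times\mathbb R^n$ to a null set. The games with a Nash distribution in $\mathcal N$ form an analytic, hence Lebesgue measurable, set. By Fubini's theorem this set is null.

In any other game, Step 3 shows that every limit process satisfies (A). Proposition 1 and Lemma 2 complete the proof. □

These theorems do not cover all priors. The priors in our residual sets are irregular near $h=0$, and Baire genericity is not a statement about probability. We do not know what happens when, for example, all priors are uniform. When $V$ has several members, genericity is a joint property of their priors. With two players no joint condition is needed, since one residual set of priors for the first player works against every diffuse prior of the second.

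The convergence is also weaker than in Fudenberg and Levine (2014), or in the non-Bayesian regret testing of Germano and Lugosi (2007). Play may leave equilibrium infinitely often, on dates of density zero, and it may move between equilibria. The proofs give no useful rate. Our players are optimal given their priors, but we do not claim that their payoffs are universally consistent. Unlike the players of Noguchi (2015), they do not expect reactions to their own play, so the equilibria they learn are those of the stage game.

## 7. Conclusion

Fictitious play can fail to reach equilibrium because its users treat a changing environment as fixed. We have given Bayesian players a simple model of change, which generates recency and leaves their behavior nonstrategic. With smooth responses and generic seasonal priors, any number of them learn to predict one another and play an equilibrium of the perturbed game, along dates of density one, in every finite game. With logit responses and generic season-free priors they do so in almost every game. It remains open which games are learned when all priors are smooth, and whether priors of this form can also guarantee weighted universal consistency.

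## Appendix

**Lemma.** *[Lemma 2 in text] With probability one, every weak limit point of the empirical distributions of the state is a mixture of state distributions of limit processes.*

*Proof.* The invariance argument follows Breiman (1960). Consider a bounded function of $\xi_t$ and the next $m$ action profiles. Its time average and the time average of its conditional expectation given $\xi_t$ differ by $o(1)$ almost surely. This follows from the strong law for bounded martingale differences, applied to each residue class modulo $m$.

We work on the event where this holds for the following countable family:

- $g(\xi_{t+1})$, for $g$ in a countable dense set of continuous functions;
- $\log\max\{\phi^i_t(y^i_t),1/q\}$, for all players and positive integers $q$;
- $\log Z^i_{\omega_t}(y^i_t,\dots,y^i_{t+m-1})$, for all players and positive integers $m$.

The conditional expectations of the last two kinds of function are continuous in the state.

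Let $\mu$ be a limit point, and let $E_\mu$ refer to the process with initial state distributed as $\mu$. Fix $m$. On the actual path, applying (4.1) to each of the $m$ ways of aligning blocks of length $m$ gives
$$\sum_{s<t}\log\phi_s(y_s)\ge\log Z_{\omega_0}(y_0,\dots,y_{t-1})\ge\frac1m\sum_{s\le t-m}\log Z_{\omega_s}(y_s,\dots,y_{s+m-1})-O(1).$$
Truncating $\phi_s$ below at $1/q$ only raises the left side. Divide by $t$, pass to the limit point, and then let $q\to\infty$. We obtain
$$E_\mu\log\phi_0(y_0)\ge\frac1mE_\mu\log Z_{\omega_0}(y_0,\dots,y_{m-1})>-\infty.\tag{A.1}$$

Every outcome has conditional probability at least $2\beta$, so forecasts have full support at $\mu$-almost every state. At such states the update (3.1) is continuous. Thus $E[g(\xi_1)\mid\xi_0=\cdot]$ is bounded and $\mu$-almost everywhere continuous for each continuous $g$. Passing to the limit for the first kind of function gives $E_\mu g(\xi_1)=E_\mu g(\xi_0)$, so $\mu$ is invariant.

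Decompose $\mu$ into ergodic invariant measures. In almost every component forecasts have full support, and Lemma 1 gives
$$m\ell=E\log P_{\pi_0,\omega_0}(y_0,\dots,y_{m-1})\le E\log Z_{\omega_0}(y_0,\dots,y_{m-1})+r_m.$$
Hence $\ell\le z$. But (A.1) and bounded convergence show that the average of $\ell$ over components is at least the average of $z$. So $\ell=z$ in almost every component, for every player. □

**Lemma.** *[Lemma 6 in text] Under (A), there is $k$ such that for all small enough $\rho$ and almost any ready state at date $0$, with probability at least $\beta^T/2$ we have $\int h\,d\pi^i_t\le\rho^2$ for all $i\in U\cap V$ and $T\le t\le N$.*

*Proof.* For almost every state, the settled players follow $\psi$ after every finite history. Fix a ready state with this property.

Let $\mathbf Q$ be the law of play under which profiles are drawn independently from $\psi$ at dates $t<T$, and from the players' responses afterwards. Beliefs follow (3.1) throughout. The true probability of any finite history is at least $\beta^T$ times its $\mathbf Q$-probability. It is therefore enough to show that the conclusion has $\mathbf Q$-probability at least $1/2$.

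Write $x_t$ for the conditional distribution of a player's observation $y_t$ under $\mathbf Q$. The constants $C$ below do not depend on $k$ or $\rho$. We use square roots of likelihood ratios on convex sets of alternatives, as in Walker (2004).

*Step 1: a supermartingale.* Let $p,q,x\in\Delta(Y)$, with all coordinates of $q$ at least $\beta$. Put $H^2=\sum(\sqrt p-\sqrt q)^2$ and $X^2=\sum(x-q)^2/q$. By the Cauchy–Schwarz inequality,
$$\sum x\sqrt{p/q}=1-\frac{H^2}2+\sum\frac{x-q}{\sqrt q}(\sqrt p-\sqrt q)\le1-\frac{H^2}4+X^2.$$
Also $H\ge|p-q|/2$ and $X^2\le C_0|x-q|^2$, where $C_0=d/\beta$. So if $p_s,q_s$ are determined before date $s$, with $q_s\ge\beta$, then
$$\prod_{s<t}\sqrt{\frac{p_s(y_s)}{q_s(y_s)}}\,\exp\Big(\frac{|p_s-q_s|^2}{16}-C_0|x_s-q_s|^2\Big)\tag{A.2}$$
is a nonnegative $\mathbf Q$-supermartingale starting at one. The same holds if the product begins at a later date.

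*Step 2: the odds against the island.* Consider a player in $U\cap V$. In her model, call a path of regimes *exceptional by date $t$* if it starts in $D$, or if by date $t$ a regime with $h\le\delta$ has ended, or if by date $t$ a new regime has been drawn from $\{h\le\sqrt\rho\}\setminus K$. Starting from $\pi_0$, the probability of being exceptional by date $N$ is at most $\delta+N\delta+N\sigma\le3N\delta$.

Let $w_t=(y_0,\dots,y_{t-1})$. Let $O_t$ be her probability that $w_t$ occurs, that the path is not exceptional by date $t$, and that the regime at date $t$ is outside $I$. Define
$$F_t=\int_I\theta(w_t)\,d\pi_0,\qquad q_t=\frac1{F_t}\int_I\theta\cdot\theta(w_t)\,d\pi_0,\qquad o_t=\frac{O_t}{F_t}.$$
Then $|q_t-\theta^*|\le\rho$ and $F_{t+1}=q_t(y_t)F_t\ge\beta F_t$. Readiness and (5.1) give $F_0\ge\rho^{2d+1}$.

Her total probability for $w_t$ is at least $(1-\delta)^tF_t\ge F_t/2$ for $t\le N$. For small $\rho$ it follows that
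$$\pi_t(S\setminus I)\le2o_t+\frac{6N\delta}{\rho^{2d+1}\beta^N}\le2o_t+\rho^4.\tag{A.3}$$
A nonexceptional path cannot leave $I$, so $O_t$ is nonincreasing. Hence
$$o_{t+1}\le o_t/\beta.\tag{A.4}$$

*Step 3: the odds fall over a block.* Put $m=\lceil\rho^{-2}\rceil$, and consider the $3m$ dates from $t$ to $t+3m-1$, where $t+3m\le N$. Call a regime *far* if $|\theta-\theta^*|>k\rho$. A path counted in $O_{t+3m}$ never visits $I\cup D$, so each of its regimes is far or has $h>\sqrt\rho$. It satisfies at least one of the following:

1. one far regime is in force throughout the first $m$ dates;
2. $h>\sqrt\rho$ throughout the middle $m$ dates;
3. one far regime is in force throughout the last $m$ dates.

Indeed, if the second condition fails, some regime in the middle third has $h\le\sqrt\rho$ and is therefore far. If it was already in force at date $t$, the first condition holds. Otherwise it was drawn during the block, so it lies in $K$ and does not end, and the third condition holds.

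Split the first and third events according to a coordinate and a sign for which $\pm(\theta(y)-\theta^*(y))>k\rho$. This gives $4d+1$ events $\mathcal A$ in all, each depending only on the path of regimes.

If $O_t=0$ then $O_{t+3m}=0$. Otherwise, start her model at date $t$ from the distribution of the current regime conditional on the event defining $O_t$. Let $P(\mathcal A)$ be the probability of $\mathcal A$ in this model, and let $p^{\mathcal A}_s$ be the forecast conditional on $\mathcal A$ and on the earlier outcomes in the block. Subadditivity of the square root gives
$$\sqrt{o_{t+3m}}\le\sqrt{o_t}\,\sum_{\mathcal A}\sqrt{P(\mathcal A)}\prod_{s=t}^{t+3m-1}\sqrt{\frac{p^{\mathcal A}_s(y_s)}{q_s(y_s)}}.$$

For an event of the first or third kind, $p^{\mathcal A}_s$ lies in the relevant half-space at $m$ dates, by convexity. At those dates $|p^{\mathcal A}_s-q_s|\ge(k-1)\rho$, so $\sum_s|p^{\mathcal A}_s-q_s|^2\ge(k-1)^2$.

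For the second event, note that by (5.1) a regime with $h>\sqrt\rho$ is replaced by one in $K$ with probability at least $\rho/2$ at each date. Thus $\sqrt{P(\mathcal A)}\le(1-\rho/2)^{(m-1)/2}$, which is below $e^{-(k-1)^2/16}$ for small $\rho$.

Put $\vartheta=(4d+1)e^{-(k-1)^2/16}$. Applying (A.2) to each event shows that
$$\sqrt{o_{3mr}}\;\vartheta^{-r}\exp\Big(-C_0\sum_{s<3mr}|x_s-q_s|^2\Big)$$
is a nonnegative supermartingale in $r$, for $3mr\le N$. Its initial value is at most $\rho^{-d-1}$. By the maximal inequality, with probability at least $1-1/(2n)$,
$$\sqrt{o_{3mr}}\le2n\rho^{-d-1}\vartheta^r\exp\Big(C_0\sum_{s<3mr}|x_s-q_s|^2\Big)\quad\text{whenever }3mr\le N.\tag{A.5}$$

*Step 4: the player outside $V$.* Suppose there is a player in $U\setminus V$. Define her $F_t$ and $q_t$ as in Step 2, with $I$ replaced by $\{|\theta-\theta^*|\le\rho,\ h\le\rho^2\}$. Her prior is diffuse and the state is ready, so $F_0\ge\rho^{d+3}$ for small $\rho$. Moreover
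$$\prod_{s<t}\frac{\phi_s(y_s)}{q_s(y_s)}\ge(1-\rho^2)^tF_0.$$
With probability at least $1-1/(2n)$, the supermartingale (A.2) with $p_s=\phi_s$ never exceeds $2n$. Taking logarithms and using $|q_s-\theta^*|\le\rho$, we then have, for all $t$,
$$\sum_{s<t}|\phi_s-\theta^*|^2\le C\Big(\log\frac1\rho+\rho^2t+\sum_{s<t}|x_s-\theta^*|^2\Big).\tag{A.6}$$

*Step 5: induction.* With $\mathbf Q$-probability at least $1/2$, (A.5) and (A.6) hold for all the players concerned. We show that on this event
$$\pi^i_t(S^i\setminus I^i)\le3\rho^4\quad\text{for all }i\in U\cap V\text{ and }T\le t\le N.\tag{A.7}$$

Fix $t\in[T,N]$, and suppose that (A.7) holds at all dates in $[T,t)$. At those dates the forecasts of the players in $U\cap V$ are within $2\rho$ of their values of $\theta^*$. Responses are Lipschitz, $\psi$ is a target, and $x_s=\theta^*$ for $s<T$. So a player in $U\setminus V$ has $|x_s-\theta^*|\le C\rho$ for all $s<t$. By (A.6), the sum of her squared forecast deviations is at most $C(\log(1/\rho)+\rho^2t)$.

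Using the Lipschitz property again, every player in $U\cap V$ has
$$\sum_{s<t}|x_s-q_s|^2\le C\big(\log(1/\rho)+\rho^2t\big).$$
Put $r=\lfloor t/(3m)\rfloor$. Since $\rho^2t\le6(r+1)$, inequality (A.5) gives $\sqrt{o_{3mr}}\le\rho^{-C}(\vartheta e^C)^r$.

The constant $C$ depends on neither $k$ nor $t$. Choose $k$ once so that $\vartheta e^C\le1/2$ for every player. By (A.4),
$$o_t\le\beta^{-3m}\rho^{-2C}4^{-r}.$$
Here $m\le2\rho^{-2}$ and $r\ge\rho^{-3}/6-1$, so $o_t\le\rho^4$ for small $\rho$, uniformly in $t$. Now (A.3) gives (A.7) at date $t$, which completes the induction.

Finally, $h\le\delta$ on $I$. So (A.7) implies $\int h\,d\pi^i_t\le\delta+3\rho^4\le\rho^2$. □
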